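# Mixing Without Symmetry: Sharp Round Counts in Parallel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (2026) showed that sampling balanced binary strings in parallel takes $\Theta(\log^2 n)$ rounds if the KL error is averaged over schedules, and about $\log_2\ln n$ rounds if it is measured on the output law. We sharpen both sides and extend them to fixed-count targets with arbitrary positive weights and an arbitrary count. The relevant size is a variance $V\le n/4$. At tolerance $\varepsilon$, the averaged criterion needs $(1+o(1))(\ln V)^2/(4\varepsilon)$ rounds; the constant is new even for balanced strings. For the output law, one list of block sizes with uniformly random positions needs at most $\log_2\ln(V+3)+O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ rounds, with an absolute constant. A converse for adaptive policies matches the leading term, whatever the weights, when $V\ge n^{\Omega(1)}$. Two further results answer questions of Wu. For balanced strings, the least hard cap is $\log_2\ln n+(1+o(1))\log_2(1/\varepsilon)$ when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$. For the Beta$(1,1)$–Bernoulli law at fixed $\varepsilon$, it is $(\frac12+o(1))\log_2\ln n$.

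## 1 Introduction

A masked diffusion sampler saves model calls by filling a block of positions at once. The positions of a block are drawn independently, so the output is biased even with perfect conditionals. We study how many blocks are needed to keep this bias below $\varepsilon$.

**Two criteria.** Let $p$ be the target and $Q_U$ the output law of a schedule $U$. For a random $U$, put
$$H=\mathbb E_U\,\mathrm{KL}(p\|Q_U),\qquad F=\mathrm{KL}(p\|\mathbb E_UQ_U)\le H .$$
Wu (2026) separated the round costs of $H$ and $F$ on the balanced slice, the uniform law on strings with $n/2$ ones. There, random positions make all valid outputs equally likely, and only invalid outputs cost anything. Unequal weights destroy this symmetry.

**A three-bit example.** Let $p$ give $100,010,001$ the probabilities $\frac14,\frac14,\frac12$. Filling $\{1,2\}$ and then $\{3\}$ produces these strings in the ratio $1:1:3$. Choosing the first pair uniformly gives them probabilities $\frac{11}{48},\frac{11}{48},\frac{21}{48}$. The ratio is now close to $1:1:2$, but no symmetry makes it exact. Our main result controls this remaining error uniformly over all weights.

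**The answer.** Table 1 lists the results. They address the four questions that close Wu (2026, §5): growing weight ratios, a common schedule length without a large group of equal weights, vanishing tolerances, and the full-support hard cap.

*Table 1. Numbers of rounds. Here $V$ is defined in Section 2 and $L=\log_2(1/\varepsilon)$. A dagger means a bounded weight ratio and a count fraction bounded away from $0$ and $1$.*

| target, criterion | Wu (2026) | this paper |
|---|---|---|
| balanced, $H$: coefficient of $(\ln n)^2$ | between $\frac1{4\varepsilon+\pi^2/6-1}$ and $\frac1{2\varepsilon}$ | $\frac1{4\varepsilon}$ |
| weighted, $H$ | $\Theta(\log^2n)$ † | $(1+o(1))\frac{(\ln V)^2}{4\varepsilon}$, all weights and counts |
| weighted, $F$, upper bound | cap $\log_2\ln n+O(\varepsilon^{-2})$ † | length $\log_2\ln(V+3)+O(\varepsilon^{-1}L^2)$, all weights and counts |
| balanced, $F$, cap as $\varepsilon\to0$ | at most $\log_2\ln n+11.1L+O(1)$ | $\log_2\ln n+(1+o(1))L$ for $L=o(n)$ |
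| Beta–Bernoulli, $F$, cap: coefficient of $\log_2\ln n$ | between $\frac12$ and $1$ | $\frac12$ |

**Related work.** The model and the questions are Wu's, and we indicate each place where an argument from that paper is reused. Wen et al. (2026) first proved the order $\log^2n$ on the balanced slice, for deterministic adaptive rules. Chen et al. (2025) and Lavenant and Zanella (2025) express $H$ for random positions through an information curve, which we use in Appendix B. Li et al. (2026a) construct targets on which random schedules beat all deterministic ones. Li et al. (2026b) describe the output law for small perturbations of a fixed product law. Huang (2026) treats permutations, with shared randomness as a second resource. To our knowledge, Wu's bounds are the best previous ones for the targets considered here.

## 2 Model

**Rounds and policies.** A round selects a block of free coordinates. It draws them independently from their exact marginals given the values committed before that round. A *schedule* is an ordered partition of $[n]$ into nonempty blocks, and its *profile* is the list of block sizes. A *relabelled profile* assigns the coordinates to the blocks uniformly at random. A *mixture* is a random schedule drawn before sampling. A *policy* may choose each block from an independent seed and the committed values. Its number of rounds is $\tau$, and $F$ again denotes the divergence of its output law. After a history of target probability zero, values are filled arbitrarily.

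**Costs.** $L_H$ and $L_F$ are the least expected lengths of mixtures with $H\le\varepsilon$ and $F\le\varepsilon$, respectively. $R^{\rm prof}$ is the least length of a relabelled profile with $F\le\varepsilon$. The hard cap $R^{\rm cap}$ is the least almost sure bound on $\tau$ over policies with $F\le\varepsilon$. Thus $R^{\rm cap}\le R^{\rm prof}$. Divergences are in nats, and $c,C$ are positive absolute constants that may change between occurrences.

**Weighted slices.** For $w\in(0,\infty)^n$ and $0<k<n$, the target is $p(x)\propto\prod_iw_i^{x_i}$ on $\{x\in\{0,1\}^n:|x|=k\}$. A *state* $(S,J)$ consists of the free set and the number of ones still required. It is *legal* if $0\le J\le|S|$. The conditional target $p_{S,J}$ is then the weighted slice on $S$, and we write $\pi_i$ for its marginals.

For $0<J<|S|$, choose $z>0$ so that the numbers $q_i=zw_i/(1+zw_i)$, $i\in S$, sum to $J$. Put
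$$v_i=q_i(1-q_i),\qquad V_K=\sum_{i\in K}v_i,\qquad V=V(S,J)=V_S .$$
Let $\tilde P=\bigotimes_{i\in S}\mathrm{Ber}(q_i)$ and $Z=\tilde P(|X|=J)$. Then $p_{S,J}=\tilde P(\,\cdot\mid|X|=J)$, which is the representation of Hájek (1964). If $J\in\{0,|S|\}$, set $V=0$ and $Z=1$. Always $V\le|S|/4$, and equal weights give $V=J(|S|-J)/|S|$.

The *tilt* by $u$ replaces $q_i$ with $q_i(u)=q_ie^u/(1-q_i+q_ie^u)$, giving a product law $\tilde P_u$. It does not change the law conditioned on the sum. With $v_i(u)=q_i(u)(1-q_i(u))$, differentiation gives
$$q_i'(u)=v_i(u),\qquad e^{-|u|}\le v_i(u)/v_i\le e^{|u|}.\tag{1}$$

**Lemma 1 (tools; Appendix A).** *There is an absolute $V_*$ such that, at every state with $0<J<|S|$ and for $X\sim p_{S,J}$:*

*(a) Every schedule has divergence at most $\ln(1/Z)\le\min\{CV,\frac12\ln(1+V)+C\}$. Also $Z\sqrt{2\pi V}=1+O(V^{-1/2})$.*

*(b) $\mathbb E|X_i-q_i|\le Cv_i$. If $V\ge V_*$, then $|\pi_i-q_i|\le Cv_i/V$ and $\pi_i(1-\pi_i)\in[v_i/2,2v_i]$.*

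*(c) $|V(K,j)-V_K|\le|j-\sum_{i\in K}q_i|$ for all $K\subseteq S$ and $0\le j\le|K|$.*

*(d) As $V\to\infty$, uniformly in the state and in $i\ne l$,*
$$\mathrm{Cov}(X_i,X_l)=-(1+o(1))\frac{v_iv_l}V,\qquad I(X_i;X_l)=(1+o(1))\frac{v_iv_l}{2V^2}.$$

## 3 Every weighted slice: a sharp separation

**Theorem 2.** *Let $p$ be any weighted slice, $V=V([n],k)$ and $\Gamma=3+\ln\min\{n,\max w/\min w\}$. Each $o(1)$ below is for $V\to\infty$ at fixed $\varepsilon>0$, uniformly in $n$, $k$ and $w$.*

*(a) $L_H=(1+o(1))(\ln V)^2/(4\varepsilon)$, and a single fixed schedule attains this.*

*(b) For $0<\varepsilon\le\frac12$,*
$$R^{\rm prof}\le\log_2\ln(V+3)+C\varepsilon^{-1}\ln^2(1/\varepsilon).$$
*The profile depends only on $(n,V,\varepsilon)$.*

*(c) $R^{\rm cap}\ge\log_2\ln(V+3)-\log_2\ln\Gamma-O_\varepsilon(1)$. Every policy with $F\le\varepsilon$ has*
$$\mathbb E\tau\ge(e^{-\varepsilon}-o(1))\log_2\ln V-\log_2\ln\Gamma .$$

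The correction $\log_2\ln\Gamma$ is $O(\log\log\log n)$ for all weights. The dependence on $\varepsilon$ in (b) is optimal up to the squared logarithm: for equal weights and $k=1$, a cap of $r$ rounds forces $F\ge\frac1{2e}(\frac1r-\frac1n)$ (Appendix D).

**Corollary 3.** *Fix $\varepsilon>0$.*

*(a) The maxima of $R^{\rm cap}$ and $R^{\rm prof}$ over all weighted slices on $n$ coordinates are both $\log_2\ln n+O_\varepsilon(1)$.*

*(b) For a bounded weight ratio and any count, $R^{\rm cap}$ and $R^{\rm prof}$ are both $\log_2\ln(V+3)+O(1)$.*

*(c) Suppose $V\to\infty$ and $\ln\ln\Gamma=o(\ln\ln V)$, as holds for all weights when $V\ge n^{\Omega(1)}$. Then*
$$L_F=(e^{-\varepsilon}+o(1))\log_2\ln V,\qquad \frac{L_H}{L_F}=(1+o(1))\frac{e^\varepsilon(\ln V)^2}{4\varepsilon\log_2\ln V}.$$

*Proof.* Only the upper bound on $L_F$ needs an argument, and we use Wu's dilution. Fix $0<\varepsilon'<\min\{\varepsilon,\frac12\}$. With probability $e^{\varepsilon'-\varepsilon}$ run the profile for tolerance $\varepsilon'$, and otherwise run one block. The output law dominates $e^{\varepsilon'-\varepsilon}$ times that of the profile, so $F\le\varepsilon$. Let $V\to\infty$ and then $\varepsilon'\downarrow0$. ∎

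**Why the constant is $1/(4\varepsilon)$.** By Lemma 1(d), a block that removes a small fraction $h$ of the remaining variance costs about $h^2/4$. About $(\ln V)/h$ such blocks are needed, which suggests $h=4\varepsilon/\ln V$. Atypical states cannot spoil the upper bound. The total correlation is at most $\frac12\ln V+C$, and typical states already account for almost all of it (Appendix B).

**Exact lifts replace symmetry.** Suppose the first round of a relabelled profile keeps a set $K\subseteq S$ of size $m$ and commits $B=S\setminus K$. Let $\sigma$ be the sampler's law of $(K,X_B)$. An *exact lift* is a joint law $\lambda$ of $(K,X)$, with $|K|=m$, such that

1. $X\sim p_{S,J}$;
2. given $(K,X_B)$, the vector $X_K$ has law $p_{K,|X_K|}$.

Let $\mathcal F(S,J)$ be the output divergence of the profile, and $\mathcal F'(K,j)$ that of its remaining blocks. Data processing and the chain rule give
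$$\mathcal F(S,J)\le\mathrm{KL}(\lambda_{K,X_B}\|\sigma)+\mathbb E_\lambda\,\mathcal F'(K,|X_K|).\tag{2}$$
This is the variational bound with a value-dependent order, as in Wang et al. (2025). Property 2 is what lets it recur on weighted slices. Taking $K$ independent of $X$ recovers $F\le H$. We instead keep ones more or less often than zeros, by a random factor common to all coordinates.

**Proposition 4 (one round; Appendix C).** *There is an absolute $A_0$ with the following property. Let $(S,J)$ have variance $V$, let $A\ge\max\{A_0,\ln V\}$, and let $f=m/|S|$ satisfy $A^{10}V^{-1/2}\le f\le A^{-10}$. Then some exact lift satisfies*
$$\mathrm{KL}(\lambda_{K,X_B}\|\sigma)\le\frac CA,\qquad\lambda\Big(\Big|\ln\frac{V(K,|X_K|)}{fV}\Big|>\frac1A\Big)\le\frac C{A^3}.$$

So one round takes $V$ to about $\sqrt V$, and by (2) the errors add. Averaging over a common tilt also appears in Wu's bounded-weight proof (§4.2). There it is an integral formula for a reference law, analysed with bounds on the individual $q_i$. Here it defines a coupling in which the target is preserved exactly, and every estimate involves only the $v_i$.

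**The converse.** We follow Wu's method of halving the exponent of a negative moment in each round. Validity of the output is no longer a useful test, because very heavy and very light coordinates can absorb a count error almost deterministically. Our test also requires these coordinates to take their likely values (Appendix D).

## 4 Beyond the main theorem: two extensions

### 4.1 Vanishing tolerance: one round per bit of accuracy

**Theorem 5 (Appendix E).** *On the balanced slice, for even $n\ge2$ and $L=\log_2(1/\varepsilon)\ge2$,*
$$\log_2\ln n+L-C\Big(\ln L+\frac{L^2}n\Big)\le R^{\rm cap}\le R^{\rm prof}\le\log_2\ln n+L+CL^{3/4}\ln L .$$

With probability about $2^{-s}$, a run reaches a stretch of more than $s$ zeros while a single one is outstanding. If only $s$ rounds are available, two of these positions share a block, and both may come out as ones. A tail of about $L$ singletons avoids this failure.

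### 4.2 Full support: a floor made of short schedules

The Beta$(1,1)$–Bernoulli law has a uniform number of ones and is uniform given that number.

**Theorem 6 (Appendix F).** *For this target and every $\varepsilon>0$, some mixture has $F\le\varepsilon$ and at most $\frac12\log_2\ln(n+2)+O_\varepsilon(1)$ rounds on every run.*

Wu (2026, §4.1) proved $R^{\rm cap}\ge(\frac12-o(1))\log_2\ln n$ for this target, so the leading constant is $\frac12$. Wu's construction achieves this constant in the mean, using rare exact runs of length $n$ as a floor under the output law. We replace that floor by a mixture of short profiles. Dirichlet's approximation theorem shows that it reaches almost every count with enough probability.

## 5 Scope and limits

All results assume exact conditionals and count only rounds. The absolute constants are large and are not evaluated. Three gaps remain: the term $\log_2\ln\Gamma$ in Theorem 2(c), the factor $\ln^2(1/\varepsilon)$ in Theorem 2(b), and the range $L=\Theta(n)$ in Theorem 5. Apart from textbook facts, the proofs import two results on Bernoulli sums (Appendix A) and, for Theorem 6 only, one lemma of Wu (Appendix F).

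## References

- S. Chen, K. Cong, J. Li (2025). Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
- J. N. Darroch (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1317–1321.
- J. Hájek (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1491–1523.
- H. Huang (2026). Shared randomness and parallel rounds in permutation sampling. arXiv:2611.01028.
- H. Lavenant, G. Zanella (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.
- D. Li, B. Jin, X. Wei (2026a). Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335.
- D. Li, B. Jin, X. Wei, H. Wang (2026b). Interaction retention and output-likelihood training in parallel sampling. arXiv:2611.28858.
- J. Pitman (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77, 279–303.
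- Z. Wang, J. Shi, N. Heess, A. Gretton, M. K. Titsias (2025). Learning-order autoregressive models with application to molecular graph generation. *ICML*.
- C. Wen, W. Liang, J. Lu, Z. Lin (2026). Serial depth of adaptive parallel sampling: lower bounds and schedules for masked diffusion models. arXiv:2608.25505.
- T. Wu (2026). KL before and after mixing: a round-complexity separation in parallel sampling. arXiv:2610.13924.

## Appendix A. Proof of Lemma 1

Let $Y$ be a sum of independent Bernoulli variables with mean $\nu$ and variance $s^2>0$. Let $\varphi$ be the standard normal density. We use two classical facts.

- **(P1)** If $\nu$ is an integer, it is a mode of $Y$ (Darroch, 1964).
- **(P2)** $|\Pr(Y=j)-s^{-1}\varphi((j-\nu)/s)|\le C/s^2$ for every integer $j$ (Platonov's bound; see Pitman, 1997).

**(a)** With $\mathrm{Ent}$ denoting entropy, the divergence of a schedule is $\sum_i\mathrm{Ent}(X_i\mid\text{earlier blocks})-\mathrm{Ent}(X)$. This is at most
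$$\mathrm{KL}\big(p_{S,J}\,\big\|\textstyle\bigotimes_i\mathrm{Ber}(\pi_i)\big)\le\mathrm{KL}(p_{S,J}\|\tilde P)=\ln(1/Z).$$
Chebyshev's inequality gives $Z\ge1-V$. Together with (P1) it gives $Z\ge\frac34(4\sqrt V+1)^{-1}$. These imply the two bounds on $\ln(1/Z)$. The last claim is (P2).

**(b)** Let $a$ be the mass function of $|X_{S\setminus i}|$ under $\tilde P$; its mean is $J-q_i$. The odds of $\pi_i$ are the odds of $q_i$ times $a(J-1)/a(J)$. For large $V$, (1) gives tilts $u_-<0<u_+$ of size at most $C/V$ that move the mean to $J-1$ and to $J$. By (P1), $e^{u_-}\le a(J-1)/a(J)\le e^{u_+}$. Hence $\pi_i=q_i(u)$ with $|u|\le C/V$, and (1) gives all three claims for $V\ge V_*$. For $V<V_*$, use $\mathbb E|X_i-q_i|\le2v_i/Z$.

**(c)** The parameters of $(K,j)$ are $q_i(u)$ for one $u\in[-\infty,\infty]$. They all move in the same direction, so $\sum_K|q_i(u)-q_i|=|j-\sum_Kq_i|$. The map $t\mapsto t(1-t)$ is 1-Lipschitz.

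**(d)** The covariance formula is due to Hájek (1964); we include a proof. Let $Y=|X_{S\setminus\{i,l\}}|$ under $\tilde P$, with mass function $a$ and variance $s^2\in[V-\frac12,V]$. Let $\psi$ be the characteristic function of $Y-(J-1)$. Multiplying the Bernoulli factors gives $|\psi(t)|\le e^{-2s^2t^2/\pi^2}$ on $[-\pi,\pi]$. Along any sequence with $V\to\infty$, the central limit theorem gives $\psi(t/s)\to e^{-t^2/2}$.

Put $\delta_\pm=a(J-1\pm1)-a(J-1)$. Fourier inversion and dominated convergence give
$$s\,a(J-1)\to(2\pi)^{-1/2},\qquad s^2\delta_\pm\to0,\qquad s^3(\delta_++\delta_-)\to-(2\pi)^{-1/2}.$$
The cell probabilities of $(X_i,X_l)$ therefore have odds ratio
$$\omega=\frac{p_{11}p_{00}}{p_{10}p_{01}}=\frac{a(J-2)a(J)}{a(J-1)^2}=1-\frac{1+o(1)}V .$$
Each cell is within a factor $\omega^{\pm1}$ of the product of its marginals. By (b), $\mathrm{Cov}=-(1-\omega)p_{10}p_{01}=-(1+o(1))v_iv_l/V$. All four likelihood ratios tend to $1$, so $I=(\frac12+o(1))\chi^2=(\frac12+o(1))\mathrm{Cov}^2/(v_iv_l)$. ∎

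## Appendix B. Proof of Theorem 2(a)

Number the coordinates consistently with a schedule $U$. For $l<i$ put $I_{li}=I(X_l;X_i\mid X_1,\dots,X_{l-1})$. The chain rule and Lemma 1(a) give
$$\mathrm{KL}(p\|Q_U)=\sum_{l<i\text{ in one block}}I_{li},\qquad\sum_{l<i}I_{li}\le\ln(1/Z).\tag{3}$$

**Step 1 (one pair).** For a fixed set $K$ and distinct $l,i\in K$, we claim that uniformly as $V_K\to\infty$,
$$I(X_l;X_i\mid X_{[n]\setminus K})\ge(1-o(1))\frac{v_lv_i}{2V_K^2}.\tag{4}$$
Let $D=|X_K|-\sum_Kq_i$. Lemma 1(b) and the negative covariances in Lemma 1(d) give $\mathbb ED^2\le CV_K$. So $|D|\le V_K^{2/3}$ with probability $1-o(1)$. On this event, (1) shows that the state $(K,|X_K|)$ has tilt $o(1)$, and its coordinate variances are $(1+o(1))v_i$. Apply Lemma 1(d) there and discard the other states.

**Step 2 (lower bound).** Fix $\eta\in(0,1)$. Put $W_l=\sum_{m\ge l}v_m$, and call $l$ *early* if $W_l\ge(\ln V)^2$. For early $l$ let $y_l=v_l/W_l\le(\ln V)^{-2}$. Since $W_{l+1}=(1-y_l)W_l$,
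$$\sum y_l=(1+o(1))\ln V,\qquad\sum y_l^2=o(1).$$
Split the early indices of each block into pieces according to the value of $\lfloor\eta^{-1}\sum_{m<l}y_m\rfloor$. For large $V$ there are at most $|U|+2\eta^{-1}\ln V$ pieces in all.

For $l<i$ in one piece, $W_i/W_l\ge1-\eta$. Hence (4) gives $I_{li}\ge\frac12(1-\eta)^2y_ly_i$ for large $V$. Summing over pairs and applying Cauchy–Schwarz over the pieces,
$$\mathrm{KL}(p\|Q_U)\ge\frac{(1-\eta)^3(\ln V)^2}{4(|U|+2\eta^{-1}\ln V)}-o(1),$$
uniformly in $U$. The right side is convex in $|U|$. By Jensen's inequality, $H\le\varepsilon$ forces $\mathbb E|U|\ge((1-\eta)^3-o(1))(\ln V)^2/(4\varepsilon)$. Let $\eta\downarrow0$.

**Step 3 (geometric profiles).** For $h,\phi\in(0,1)$, the profile $\mathsf P(h,\phi)$ commits $\lceil hM\rceil$ of the $M$ free coordinates while $M>\phi n$. It then commits the rest in one last block. Its length is at most $h^{-1}\ln(1/\phi)+2$.

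Take a uniformly random order. Let $\Delta_m$ be the mean of $I_{li}$ for $l=n-m+1$; it is the same for all $i>l$. Let $r_m$ count the later positions in the block of this $l$. As in Chen et al. (2025), (3) becomes
$$H=\sum_mr_m\Delta_m,\qquad\sum_m(m-1)\Delta_m\le\ln(1/Z).$$
Before the last block, $r_m\le hm\le2h(m-1)$ for $m\ge2$. The last block $K$ is uniform, independent of $X$, and has size at most $\phi n$. By Lemma 1(a)–(c), it costs at most
$$C\,\mathbb E\,V(K,|X_K|)\le C\,\mathbb E\Big[V_K+\sum_K|X_i-q_i|\Big]\le C\phi V .$$
Thus, on every weighted slice, the relabelled profile $\mathsf P(h,\phi)$ has
$$F\le H\le2h\ln(1/Z)+C\phi V.\tag{5}$$

**Step 4 (the sharp upper bound).** Fix $0<\varepsilon'<\varepsilon$, and take $h=4\varepsilon'/\ln V$ and $\phi=1/(V\ln V)$. The length is at most $(1+o(1))(\ln V)^2/(4\varepsilon')$, and the last block costs $o(1)$.

Let $m_0=n(\ln V)^2/V\ge4(\ln V)^2$. For a uniform set $K$ of size $m\ge m_0$, the variable $V_K$ has mean $Vm/n\ge(\ln V)^2$ and variance at most its mean. Averaging (4) over $K$ and over its pairs gives $\Delta_m\ge(1-o(1))/(2m^2)$, uniformly in $m\ge m_0$.

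Let $\Delta_m^0$ be this lower bound for $m\ge m_0$, and zero otherwise. Then $\sum(m-1)\Delta^0_m=(\frac12-o(1))\ln V$. By Lemma 1(a), the nonnegative remainder satisfies $\sum(m-1)(\Delta_m-\Delta_m^0)=o(\ln V)$. Before the last block, it therefore contributes at most $2h\cdot o(\ln V)=o(1)$ to $H$.

A block that starts at $M\ge m_0$ has size $b=(1+o(1))hM$. Its $\Delta^0$ part is at most $b^2/(4(M-b)^2)=(1+o(1))h^2/4$. Hence $H\le\varepsilon'+o(1)$, and some labelling does at least as well as this average. Let $\varepsilon'\uparrow\varepsilon$. ∎

## Appendix C. Proofs of Proposition 4 and Theorem 2(b)

We use one elementary inequality twice. If $Y\ge0$, $\mathbb EY\le M$ with $M\ge1$, and $\Pr(E)\le\delta\le1$, then
$$\mathbb E[\ln Y;E]\le\delta\ln(eM/\delta).\tag{6}$$
It follows from $\ln y\le\ln(M/\delta)+\delta y/M$.

### C.1 Proof of Proposition 4

Put $\Theta=A/\sqrt V$ and $\bar u=2\Theta/f\le2A^{-9}$. The hypotheses give $V\ge A^{40}$ and $m\ge fV\ge A^{30}$.

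**Step 1 (the lift).** Draw $\theta$ from $N(0,1/V)$ conditioned on $[-\Theta,\Theta]$. On that interval its density satisfies $\gamma(\theta)\ge\sqrt{V/2\pi}\,e^{-V\theta^2/2}$. For $0\le t\le1$ define
$$u_\theta(t)=\frac{\theta(1-t)}{\max\{t,f/2\}},\qquad\beta_i(t)=\frac d{dt}\big[t\,q_i(u_\theta(t))\big]=q_i(u_\theta(t))+t\,u_\theta'(t)\,v_i(u_\theta(t)).$$
Both $|u_\theta(t)|$ and $|tu_\theta'(t)|$ are at most $\bar u<1$. So $\beta_i(t)\in(0,1)$, and $\int_0^1\beta_i=q_i$.

Give the coordinates independent uniform keys $t_i\in[0,1]$. Then draw independent bits $X_i\sim\mathrm{Ber}(\beta_i(t_i))$. Given $\theta$ alone, $X\sim\tilde P$. Let $K$ hold the $m$ smallest keys. Let $T$ be the next smallest key and $i^*$ its coordinate. The pair $(K,i^*)$ is uniform, $T\sim\mathrm{Beta}(m+1,|S|-m)$, and $\theta$, $(K,i^*)$ and $T$ are independent.

Condition on $(\theta,K,i^*,T)$ and write $u=u_\theta(T)$. The keys are independent, uniform on $[0,T]$ in $K$ and uniform on $[T,1]$ in $B_0=B\setminus\{i^*\}$. The bits are therefore independent. Their parameters are $q_i(u)$ on $K$, and on $B$ they are
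$$b_i=q_i-\frac T{1-T}\big(q_i(u)-q_i\big)\quad(i\in B_0),\qquad b_{i^*}=\beta_{i^*}(T).$$
Since $T|u|/(1-T)\le\Theta$, (1) gives
$$|b_i-q_i|\le2\Theta v_i\quad(i\in B_0),\qquad|b_{i^*}-q_{i^*}|\le C\bar uv_{i^*}.\tag{7}$$

Let $\lambda$ be the law of this experiment conditioned on $|X|=J$. Then $X\sim p_{S,J}$. Given $(\theta,K,i^*,T,X_B)$, the vector $X_K$ is a tilted product conditioned on its sum, so it has law $p_{K,|X_K|}$. Thus $\lambda$ is an exact lift.

**Step 2 (the likelihood ratio).** Let $\xi=(K,i^*,T,X_B)$. Extend $\sigma$ to $\xi$ by giving $(K,i^*,T)$ the law in Step 1 and drawing $X_B$ from $\bigotimes_B\mathrm{Ber}(\pi_i)$. Define $\sigma_0$ in the same way, with $q_i$ in place of $\pi_i$. By data processing it suffices to bound $\mathrm{KL}(\lambda_\xi\|\sigma)$.

Put $D=\sum_B(X_i-q_i)$ and $j=J-|X_B|=\sum_Kq_i-D$. Then
$$\mathcal L:=\frac{d\lambda_\xi}{d\sigma_0}=\frac1Z\int_{-\Theta}^\Theta\gamma(\theta)\,e^{G(\theta)}\,\tilde P_u(|X_K|=j)\,d\theta,\qquad G(\theta)=\sum_{i\in B}\ln\frac{\mathrm{Ber}(b_i)(X_i)}{\mathrm{Ber}(q_i)(X_i)} .$$

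**Step 3 (a typical event).** Let $\mathcal E$ be the event that all of the following hold:
$$|D|\le\tfrac12A\sqrt V,\qquad\Big|\frac Tf-1\Big|\le A^{-5},\qquad\Big|\frac{V_K}{fV}-1\Big|\le A^{-5},$$
$$\sup_{|\theta|\le\Theta}\big|G(\theta)+\theta D+\tfrac12\theta^2V_B\big|\le A^{-3}.$$
We show that $\sigma_0(\mathcal E^c)\le CA^{-4}$. For the first three conditions, apply Markov's inequality with $\mathbb ED^4\le4V^2$, $\mathbb E(T/f-1)^2\le C/m$ and $\mathrm{Var}\,V_K\le fV$.

For the fourth, condition on $(K,i^*,T)$ with $T\ge f/2$, so that $u=\theta(1-T)/T$. By (7), the coordinate $i^*$ contributes $O(\bar u)$ to the expression. For $i\in B_0$ we have $\partial_\theta b_i=-v_i(u)$. Hence
$$q_i-b_i=\theta v_i(1+O(\bar u)),\qquad\rho_i:=\frac{v_i(u)}{b_i(1-b_i)}=1+O(\bar u).$$
The contribution of $B_0$ vanishes at $\theta=0$. Its derivative is
$$\sum_{B_0}\big[-\rho_i(X_i-b_i)+(X_i-q_i)+\theta v_i\big]=\sum_{B_0}(1-\rho_i)(X_i-q_i)+O(\bar u\Theta V).$$
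The last sum is centred and has variance $O(\bar u^2V)$. Integrating the absolute derivative over $[-\Theta,\Theta]$ bounds the expected supremum by $C\bar uA^2\le CA^{-7}$. Markov's inequality proves the claim.

**Step 4 (cancellation).** Work on $\mathcal E$. Let $\nu(\theta)=\sum_Kq_i(u)$ and $s(\theta)^2=\sum_Kv_i(u)$. For $|\theta|\le\Theta$,
$$s^2=fV(1+O(A^{-5})),\qquad\nu'(\theta)=s^2\frac{1-T}T=V(1+O(A^{-5})).$$
Since $\nu(0)-j=D$, this gives
$$\nu(\theta)-j=D+\theta V+O(A^{-4}\sqrt V).\tag{8}$$
Let $\mathcal I$ be the set of $\theta\in[-\Theta,\Theta]$ with $|\nu(\theta)-j|\le A\sqrt{fV}$. Note that $A\sqrt{fV}\le A^{-4}\sqrt V$. By (8) and the bound on $D$, the map $\nu$ sends $\mathcal I$ onto the whole interval $[j-A\sqrt{fV},\,j+A\sqrt{fV}]$.

On $\mathcal I$, (8) also gives $|D+\theta V|\le CA^{-4}\sqrt V$. As $V_B\le V$,
$$G(\theta)-\tfrac12V\theta^2\ge-\theta(D+\theta V)-A^{-3}\ge-CA^{-3}.$$
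Use Lemma 1(a) for $Z$ and change variables from $\theta$ to $\nu$. This gives
$$\mathcal L\ge(1-CA^{-3})\int_{|\nu-j|\le A\sqrt{fV}}\tilde P_u(|X_K|=j)\,d\nu .$$
Let $s_\pm=(1\pm CA^{-5})\sqrt{fV}$ bracket $s$. By (P2), the integrand is at least $s_+^{-1}\varphi((j-\nu)/s_-)-C/(fV)$. The integral is therefore at least
$$\frac{s_-}{s_+}\big(1-2e^{-A^2/2}\big)-\frac{CA}{\sqrt{fV}}\ge1-CA^{-5}.$$
So $\mathcal L\ge1-CA^{-3}$ on $\mathcal E$, and
$$\mathrm{TV}(\lambda_\xi,\sigma_0)=\mathbb E_{\sigma_0}(1-\mathcal L)_+\le CA^{-3}.$$

In particular $\lambda(\mathcal E^c)\le CA^{-3}$. On $\mathcal E$, for legal $j$, Lemma 1(c) gives $|V(K,j)-V_K|\le|D|\le A^{-9}fV$. This proves the second claim of the proposition.

**Step 5 (from total variation to KL).** Lemma 1(b) and Pinsker's inequality give $\mathrm{TV}(\sigma,\sigma_0)\le CV^{-1/2}$. Hence $\delta:=\mathrm{TV}(\lambda_\xi,\sigma)\le CA^{-3}$.

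Let $Y=d\lambda_\xi/d\sigma$. Bound $\tilde P_u(|X_K|=j)$ by $1$ and apply Jensen's inequality in $\theta$. By (7) and Lemma 1(a),(b),
$$\mathbb E_\lambda Y=\mathbb E_\sigma Y^2\le Z^{-2}\sup_{\theta,K,i^*,T}\ \prod_{i\in B}\Big(1+\frac{(b_i-\pi_i)^2}{\pi_i(1-\pi_i)}\Big)\le CVe^{CA^2}\le e^{CA^2}.$$
The last step uses $\ln V\le A$.

Now $\mathbb E_\lambda[\ln Y;Y\le2]\le2\mathbb E_\sigma(Y-1)_+=2\delta$, and $\lambda(Y>2)\le2\delta$. By (6), $\mathbb E_\lambda[\ln Y;Y>2]\le CA^{-3}A^2$. Thus $\mathrm{KL}(\lambda_\xi\|\sigma)\le C/A$. ∎

### C.2 Proof of Theorem 2(b)

**The profile.** Let $a=C_0/\varepsilon$ for a large absolute $C_0$. The other constants below do not depend on $C_0$. Start from $M_0=n$ and put
$$\bar V_t=VM_t/n,\qquad y_t=\ln\bar V_t,\qquad A_t=ay_t .$$
While $\bar V_t>a^{100}$, one round reduces the number of free coordinates to
$$M_{t+1}=\big\lceil2A_t^{10}\,\bar V_t^{-1/2}M_t\big\rceil .$$
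Let $R\ge0$ be the number of these rounds. On the remaining $M_R$ coordinates, use $\mathsf P(h,\phi)$ with $h=1/(a\ln a)$ and $\phi=a^{-101}$. This adds at most $101a\ln^2a+2$ rounds.

**Its length.** Let $t<R$ and $f_t=M_{t+1}/M_t$. Since $M_t\ge\bar V_t>a^{100}$ and $a$ is large,
$$2A_t^{10}\bar V_t^{-1/2}\le f_t\le3A_t^{10}\bar V_t^{-1/2}\le A_t^{-10},\qquad\tfrac12y_t\le y_{t+1}\le\tfrac23y_t .$$
Read backwards, the $y_t$ with $t<R$ grow geometrically from at least $100\ln a$. Therefore $\sum_{t<R}1/A_t\le1/a$ and $\sum_{t<R}\ln(ay_t)/y_t\le C$. Moreover
$$y_{t+1}\le\frac{y_t}2\Big(1+\frac{22\ln(ay_t)}{y_t}\Big).$$
If $R\ge1$, multiplying these bounds gives $1\le y_R\le C2^{-R}\ln V$. So $R\le\log_2\ln(V+3)+C$.

**Its error.** Call a state of size $M_t$ *good* if its variance $V'$ satisfies $|\ln(V'/\bar V_t)|\le\sum_{s<t}1/A_s$. Then $V'\in[\bar V_t/2,2\bar V_t]$, and the initial state is good. Let $\mathcal K_t$ be the largest output divergence of the remaining profile over good states of size $M_t$. By (5) and Lemma 1(a), $\mathcal K_R\le C/a$.

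At a good state with $t<R$, Proposition 4 applies with $A=A_t$. The child is good except with $\lambda$-probability $CA_t^{-3}$. By Lemma 1(a), every child costs at most $\frac12\ln(1+V(K,|X_K|))+C$. By Lemma 1(c),
$$V(K,|X_K|)\le V'+\sum_S|X_i-q_i| .$$
The right side has $\lambda$-mean at most $CV'$, because $X\sim p_{S,J}$. By (6), children that are not good contribute at most $CA_t^{-3}\ln(CV'A_t^3)\le C/A_t$.

Now (2) gives $\mathcal K_t\le C/A_t+\mathcal K_{t+1}$. Hence $F\le C/a$, which is at most $\varepsilon$ for large $C_0$. ∎

## Appendix D. Proof of Theorem 2(c)

**Step 1 (the test set).** Let $z_i=\ln(q_i/(1-q_i))$ at the initial state. If $\max w/\min w\le n$, put $[z_-,z_+]=[\min z_i,\max z_i]$. Otherwise put $z_\pm=\pm3\ln n$. In both cases $z_+-z_-\le6\Gamma$.

Call $i$ *heavy* if $z_i>z_+$ and *light* if $z_i<z_-$. Let $\mathcal T$ consist of the strings with $k$ ones in which every heavy coordinate is $1$ and every light coordinate is $0$. Then $p(\mathcal T^c)\le n^{-2}/Z\le Cn^{-3/2}$. Since $n\ge4V$, data processing shows that an output law $Q$ with $F\le\varepsilon$ has
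$$Q(\mathcal T)\ge e^{-\varepsilon}-o(1).\tag{9}$$
Call a history *viable* if it extends to a string in $\mathcal T$. After round $t$, let $Y_t$ be one plus the variance of the state if the history is viable, and $Y_t=\infty$ otherwise.

**Step 2 (few counts give a small variance).** Fix a free set $K$ and $y\ge1$. A viable count $j$ lies between $j_-$, the number of heavy coordinates in $K$, and $j_+$, the number that are not light. We claim that at most $C\Gamma y$ such counts have $V(K,j)\le y$.

Apart from $j\in\{0,|K|\}$, write $j=\nu(u)$ with $\nu(u)=\sum_Kq_i(u)$. Then $V(K,j)=\nu'(u)$. If $u>-z_-$, every coordinate that is not light has $q_i(u)\ge\frac12$, so $j_+-j\le2\nu'(u)\le2y$. If $u<-z_+$, then likewise $j-j_-\le2y$.

Cover $[-z_+,-z_-]$ by at most $6\Gamma+1$ unit intervals. If $\nu'\le y$ somewhere in one of them, then $\nu'\le ey$ throughout it, by (1). That interval accounts for at most $ey+1$ counts. This proves the claim.

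**Step 3 (one round).** For every policy, every viable history and every $y\ge1$, we claim that
$$\Pr(Y_{t+1}\le y\mid\text{seed and history})\le C\Gamma y/\sqrt{Y_t}.\tag{10}$$
Here let $V$, $q_i$ and $V_B$ refer to the current state and the chosen block. We may assume $V\ge V_*$ and $y\le V/4$, since otherwise (10) is trivial.

If $V_B\ge V/2$, the block count has variance at least $V/4$. By (P2) its atoms are at most $C/\sqrt V$, and Step 2 applies. If $V_B<V/2$, then by Lemma 1(c) the event requires $|\sum_B(X_i-q_i)|\ge V/4$. By Lemma 1(b) and Chebyshev's inequality, this has probability at most $C/V$.

**Step 4 (halving the exponent).** Integrating (10) gives $\mathbb E[Y_{t+1}^{-1/2}\mid\text{past}]\le\kappa Y_t^{-1/4}$, with $\kappa=C\sqrt\Gamma\ge1$. For $0<\alpha\le\frac12$, Jensen's inequality gives $\mathbb E[Y_{t+1}^{-\alpha}\mid\text{past}]\le\kappa^{2\alpha}Y_t^{-\alpha/2}$. Iterating, and noting that a completed viable run has $Y_r=1$,
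$$\Pr(\text{output}\in\mathcal T,\ \tau\le r)\le\mathbb EY_r^{-1/2}\le C\Gamma(1+V)^{-2^{-r-1}}.\tag{11}$$
For a cap $r$ and large $V$, (9) and (11) give $2^{-r-1}\ln V\le\ln(C\Gamma)+\varepsilon+1$. This is the first claim of (c); bounded $V$ is absorbed in $O_\varepsilon(1)$.

For the mean, let $r=\lfloor\log_2\ln V-\log_2\ln\Gamma-\sqrt{\ln\ln V}\rfloor$. If $r\ge1$, the right side of (11) is $o(1)$, so $\Pr(\tau>r)\ge e^{-\varepsilon}-o(1)$. In all cases $\mathbb E\tau\ge(e^{-\varepsilon}-o(1))r$, which gives the second claim. ∎

**The case $k=1$.** Take equal weights and fix the seed. Let $b_1,\dots,b_r$ be the block sizes along the all-zero history. This history reaches a round with $M$ free coordinates with probability at least $M/n$, because $(1-1/M')^b\ge1-b/M'$. That round draws exactly two ones with probability at least $\binom{b_t}2/(eM^2)$. The output is therefore invalid with probability at least
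$$\frac1{en^2}\sum_t\binom{b_t}2\ge\frac1{2e}\Big(\frac1r-\frac1n\Big).$$
Finally, $F\ge-\ln\Pr(\text{valid})\ge\Pr(\text{invalid})$.

## Appendix E. Proof of Theorem 5

With equal weights we write states as $(M,j)$, where $M=|S|$. A run *fails* if its output is off the slice. Every policy has $F\ge\Pr(\text{fail})$. A relabelled profile has $F=-\ln(1-\Pr(\text{fail}))$, by symmetry. Theorem 2 covers bounded $L$, so assume that $L$ is large.

### E.1 Upper bound

Let $m=\lceil L+C_1L^{3/4}\ln L\rceil$ for a large absolute $C_1$. If $n\le m$, use singletons. Otherwise put $\eta=m^{-1/4}$, $b=\lceil m^{3/4}\rceil$ and $k_0=\lceil m^{3/2}\rceil$. The profile has three stages.

**Stage 1.** This is Wu's ladder. Descend through those sizes $N_i=k_02^{i+2}2^{2^i}$, $i\ge0$, that are below $n$. This takes at most $\lceil\log_2\log_2n\rceil$ rounds and ends at $M_0=\min\{n,8k_0\}$.

Stop the fraction $j/M$ when it leaves $(\frac12-\eta,\frac12+\eta)$. It is a martingale. In the round ending at $N_{i-1}$, its increment is a sum of at most $N_i$ independent terms of range $1/N_{i-1}$. Since $\sum_{i\ge1}N_i/N_{i-1}^2=1/k_0$, the Azuma–Hoeffding inequality bounds the exit probability by $2e^{-2\eta^2k_0}\le2e^{-2m}$.

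**Stage 2.** Start from $(M_0,j_0)$ with $|j_0/M_0-\frac12|<\eta$. Use blocks of size at most $b$ until $m$ coordinates remain, which takes $O(m^{3/4})$ rounds.

Read the draws one at a time. At a legal intermediate state $(M,j)$, the frozen probabilities of a one and of a zero are at most $(j+b)/M$ and $(M-j+b)/M$. Compare this with drawing without replacement from an urn of $j_0+b$ ones and $M_0-j_0+b$ zeros. The urn has the same numerators and denominator $M+2b$. So every prefix ending at the first illegal state has sampler probability at most
$$\prod_{m<M\le M_0}(1+2b/M)\le(M_0/m)^{2b}$$
times its urn probability.

In the urn, such a prefix forces at least $m+b$ of the last $m+2b$ draws to be equal. The failure probability of this stage is therefore at most
$$2\Big(\frac{M_0}m\Big)^{2b}\binom{m+2b}b\Big(\frac12+\eta\Big)^{m+b}\le2^{-m}e^{Cm^{3/4}\ln m}.$$

**Stage 3.** Finish with $m$ singletons, which cannot fail. For large $C_1$ the total failure probability is at most $\varepsilon/2$. Hence $F\le\varepsilon$. ∎

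### E.2 Lower bound

**Lemma 7.** *Let $d=\min\{j,M-j\}$ and $1\le s\le d/20$. A policy that finishes from $(M,j)$ within $s$ rounds fails with probability at least $c\,d^{-4}2^{-s}e^{-Cs^2/d}$.*

*Proof.* Assume $j=d$ and fix the seed. List values in the order of commitment, and let $Q(y)$ be the sampler's probability of a prefix $y$.

From a state $(M',j')$ at the start of a round, each valid continuation has probability at least $\max_\rho\rho^{j'}(1-\rho)^{M'-j'}$. This is a pointwise form of Wu's one-block atom lemma. It follows by induction on $M'$: the first block uses the maximizer $\rho=j'/M'$, and the rest has probability at least its likelihood at that same $\rho$. By Lemma 1(a), $Q$ therefore dominates $cd^{-1/2}$ times the uniform law on valid sequences.

Let $g=\lceil M/d\rceil\le\frac32M/d$. Let $\mathcal Y$ be the set of prefixes of length $M-g$ that contain $d-1$ ones and end with $s+g$ zeros. Under the uniform law, $\mathcal Y$ has probability
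$$\frac{gd}M\prod_{i=1}^{s+2g-1}\Big(1-\frac{d-1}{M-i}\Big).$$
In this product $i/M\le4s/d$, so $\frac{d-1}{M-i}\le\frac dM(1+\frac{5s}d)\le\frac58$. The first $s$ factors are each at least $\frac12(1-5s/d)$. The others have product at least $c$, since $g\le\frac32M/d$. Thus
$$Q(\mathcal Y)\ge c\,d^{-1/2}2^{-s}e^{-Cs^2/d}.$$

For $y\in\mathcal Y$, the last $s+g$ positions meet at most $s$ blocks. By convexity, at least $g^2/(2s)$ pairs of these positions share a block. Change one such pair to ones and cut the prefix after the second. The result has $d+1$ ones, so the run fails. Its probability is at least $Q(y)/M^2$, because the frozen marginal of that block is at least $1/M$.

Each resulting prefix ends at its $(d+1)$-th one, and it determines both $y$ and the pair. These failure events are therefore disjoint. Their total probability is at least $Q(\mathcal Y)g^2/(2sM^2)\ge Q(\mathcal Y)/d^3$. ∎

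Now take a policy with cap $r$ that fails with probability at most $2^{-L}$. If $L\ge n/40$, the claimed bound is trivial for large $C$. If $L<n/40$ and $n\le L^8$, then $\log_2\ln n\le C\ln L$. In that case either $r\ge L$, or Lemma 7 at the initial state, with $s=r$, gives the bound.

Suppose $n>L^8$. Use the variables $Y_t$ of Appendix D; here $\Gamma=3$, and viable means legal. Let $t_0$ be the largest $t\ge1$ with $2^{-t-1}\ln(n/4)\ge5\ln L$, or $t_0=0$ if there is none. Then $t_0\ge\log_2\ln n-C\ln L$. By (11), or trivially if $t_0=0$,
$$\Pr(Y_{t_0}\le L^8/4)\le C/L.$$
A successful run ends with $Y=1$, so $s:=r-t_0\ge1$. We may assume $s\le L$.

By (10), the probability that one of the last $s$ rounds jumps from $Y>L^8/4$ to $Y\le L^2$ is at most $C/L$. So, with probability at least $\frac12$, these rounds visit a legal state with $L^2<Y\le L^8/4$. Since $d/2\le V(M,j)\le d$, this state has $L^2-1\le d\le L^8$. Lemma 7 at the first such visit gives $2^{-L}\ge cL^{-32}2^{-s}$. Hence $s\ge L-C\ln L$. ∎

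## Appendix F. Proof of Theorem 6

Write a state as $(d,a)$. The *level* $d$ is two plus the number of committed coordinates, and $a$ is one plus the number of committed ones. The next marginal is $P=a/d$.

A run goes from $(2,1)$ to level $N=n+2$. At level $d$, the target's law of $a$ is $\mathsf U_d$, uniform on $\{1,\dots,d-1\}$. For a relabelled mixture, $F$ is the divergence between the laws of the final $a$, because both laws on strings are exchangeable.

A round of $b$ coordinates draws $h$ ones, $0\le h\le b$, with probability at least $(b+1)^{-1}e^{-b\,\mathrm{kl}(h/b\|P)}$, where $\mathrm{kl}$ is the binary divergence. As $\mathrm{kl}\le\chi^2$, minus the logarithm of this probability is at most
$$\ln N+\frac{(h-bP)^2}{bP(1-P)}.\tag{12}$$
Call the second term the *cost* of the step.

**Lemma 8 (a short floor).** *For large $N$, let $\mathsf G_N$ be the final law of $a$ when the profile is uniform among all profiles with at most $R_N=\log_4\ln N+27$ blocks. Then $\mathbb E_{\mathsf U_N}[(\ln\mathsf G_N)^2]\le C(\ln N)^4$.*

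*Proof.* For a final value $v$, put $x=v/N$. With $\|\cdot\|$ the distance to the nearest integer, define
$$A=A(v)=\min\Big\{N^{1/9},\ \max\Big\{8,\ \max_{1\le q\le N^{1/3}}\frac1{q\|qx\|}\Big\}\Big\}.$$
For $8\le t<N^{1/9}$, the number of $v$ with $A(v)>t$ is at most
$$\sum_{q\le N^{1/3}}(q+1)\Big(\frac{2N}{tq^2}+1\Big)\le\frac{CN\ln N}t .$$
Hence $\mathbb E_{\mathsf U_N}A^{2/3}\le C\ln N$.

We shall find a path from $(2,1)$ to $(N,v)$ with at most $R_N$ steps and total cost at most $C(R_N+A^{1/3})$. There are at most $N^{R_N}$ profiles in the mixture. So (12) then gives $-\ln\mathsf G_N(v)\le C(\ln N)^2+CA^{1/3}$, which proves the lemma.

*A slow path.* Every state $(d,a)$ with $d\ge4$ can be reached in at most $27$ steps, at cost $Cd^{1/27}$. Let $r=\lceil d^{1/27}\rceil$. Use the level $2$ and all levels $\lfloor d/r^i\rfloor\ge4$, $i\ge0$. Consecutive levels have ratio in $[2,2r]$.

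Put $\rho=(a-1)/(d-2)$, and at level $d'$ take the value $1+\lfloor(d'-2)\rho\rfloor$. A step of size $b\ge d'$ from level $d'$ satisfies
$$0\le h\le b,\qquad|h-b\rho|\le1,\qquad|P-\rho|\le2/d',\qquad P(1-P)\ge1/(2d').$$
Its cost is at most $18b/d'\le36r$. If $A=N^{1/9}$, the slow path to $(N,v)$ is all we need.

*A fast path.* Suppose $A<N^{1/9}$, so that $\|qx\|\ge1/(Aq)$ for all $q\le N^{1/3}$. Put $D_t=A(N/A)^{4^{-t}}$, and let $T$ be the largest $t$ with $D_t\ge A^2$. Then
$$1\le T\le\log_4\ln N,\qquad D_1\le N^{1/3},\qquad D_T<A^5,\qquad D_{t+1}^4=A^3D_t .$$
Set $(d_0,a_0)=(N,v)$. For $1\le t\le T$, Dirichlet's theorem gives integers $1\le d_t\le D_t$ and $a_t$ with $|d_tx-a_t|\le1/D_t$. The lower bound on $\|d_tx\|$ forces $d_t\ge D_t/A$. With $P_t=a_t/d_t$,
$$|P_t-x|\le A/D_t^2\le A^{-3}.$$
The case $q=1$ gives $\min\{x,1-x\}\ge1/A$. So $\min\{P_t,1-P_t\}\ge1/(2A)$.

Consider the step from $(d_{t+1},a_{t+1})$ to $(d_t,a_t)$, for $t<T$. We have $d_t\ge(D_{t+1}/A)^4\ge2D_{t+1}$, so its size satisfies $b\ge d_t/2$. Also $h-bP_{t+1}=d_t(P_t-P_{t+1})$. Hence $|h/b-P_{t+1}|\le4A^{-3}$, which shows that $0\le h\le b$. The cost of the step is at most
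$$2d_t\cdot(2A/D_{t+1}^2)^2\cdot4A\le32 .$$
Finally $8\le d_T<A^5$, so the slow path reaches $(d_T,a_T)$ at cost at most $CA^{1/3}$. ∎

**The band estimate.** We import Lemma Z5 of Wu (2026). Let $c_0$ be an integer with $\ln c_0\ge2$ and $4c_0\le N$. Draw $d$ uniformly from $\{c_0,\dots,2c_0-1\}$, draw $a\sim\mathsf U_d$, and make one round to level $N$. The lemma states that, for $0<\upsilon\le\theta_0\le\frac14$, the resulting law $\mathsf R$ satisfies
$$\mathrm{TV}(\mathsf R,\mathsf U_N)\le2\sqrt{\frac{c_0}N}+\frac3{c_0}+3\sqrt{\frac{\ln c_0}{\upsilon c_0^2}}+4\theta_0+\upsilon\sqrt{\frac N{\theta_0}}+\frac2{N+1}.$$
Put $y=\ln N$, $c_0=\lceil N^{1/4}y^{11}\rceil$, $\theta_0=y^{-6}$ and $\upsilon=N^{-1/2}y^{-9}$. For large $N$ this gives $\Delta:=\mathrm{TV}(\mathsf R,\mathsf U_N)\le Cy^{-6}$.

**The mixture.** Fix a large cutoff $N_\varepsilon$. For $N\le N_\varepsilon$, use singletons. For $N>N_\varepsilon$, use the floor of Lemma 8 with probability $1/N$. Otherwise draw $d$ from the band above, reach level $d$ recursively, and finish in one round. Relabel the resulting profile. Let $\mathsf Q_N$ be the final law, which is strictly positive, and put $\mathcal D_N=\mathrm{KL}(\mathsf U_N\|\mathsf Q_N)$.

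**Its error.** We adapt Wu's common-mass lift (Lemma Z6) to an inexact floor. Let $\mathsf R(d,a,v)$ be the joint law in the band estimate, and let $g=\min\{\mathsf U_N,\mathsf R\}$. Lift $\mathsf U_N$ as follows. A band record $(d,a,v)$ gets mass $\mathsf R(d,a,v)g(v)/\mathsf R(v)$, and a floor record $v$ gets mass $\mathsf U_N(v)-g(v)$. By data processing, $\mathcal D_N$ is at most the divergence of this lift from the sampler's law of records.

On band records, the log-ratio is at most $\ln(\mathsf U_d(a)/\mathsf Q_d(a))+2/N$. The first term is at least $-y$, and the lifted mass lies below $\mathsf R(d,a,v)$ with total deficit $\Delta$. So band records contribute at most $\mathbb E_d\mathcal D_d+\Delta y+2/N$.

Floor records have total mass $\Delta$ and log-ratio at most $y-\ln\mathsf G_N(v)$. By Cauchy–Schwarz and Lemma 8, they contribute at most $\Delta y+C\sqrt\Delta\,y^2$. Altogether,
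$$\mathcal D_N\le\mathbb E_d\mathcal D_d+C/\ln N .$$
Along any branch, let $y_t$ be the logarithm of the level of the $t$-th nested call. Above the cutoff,
$$y_{t+1}\le y_t/4+11\ln y_t+2\le y_t/2 .$$
The errors therefore sum to at most $2C/\ln N_\varepsilon$. This is at most $\varepsilon$ for a large cutoff.

**Its cap.** We have $y_{t+1}\le\frac{y_t}4(1+C\ln y_t/y_t)$. The correction factors have bounded product, because the $y_t$ decrease geometrically. Thus $1\le y_t\le C4^{-t}\ln N$.

A branch that takes the floor at depth $t$ has at most $t+\log_4y_t+27\le\log_4\ln N+C$ rounds. A branch that reaches the cutoff has at most $\log_4\ln N+C+N_\varepsilon$ rounds. Since $\log_4\ln N=\frac12\log_2\ln(n+2)$, the theorem follows. ∎
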